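\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathcal D_{KL}}
\newcommand{\D}{\mathcal D}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\wb}{\overline}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Policy Gradient Guarantees under Partial Observability:\\
Short Proofs on the Space of Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods optimize a surrogate of the expected return, and their guarantees measure how far that surrogate can be trusted. Azizzadenesheli, Yue, and Anandkumar gave such guarantees for Markovian policies in episodic partially observable environments. In this paper, we give a short, self-contained proof of their monotonic improvement theorem, and of their two convergence theorems. The argument uses two random variables. One telescopes along every trajectory, and the mean of the other is compared under two policies. It needs no trajectory densities, and it removes a concavity assumption. We also show by example that the printed definitions of the constants in the improvement theorem need two corrections.
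\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent has to judge a new policy from experience gathered under its current one. Policy gradient (PG) methods do this through a surrogate objective built from the advantage function. For Markov decision processes (MDPs), bounds on the error of this surrogate underlie conservative policy iteration \citep{kl} and trust region policy optimization (TRPO) \citep{trpo}. Related arguments give conditions under which stationary points are nearly optimal \citep{br,aklm}.

In a partially observable MDP (POMDP), the observations do not form a Markov process, and the usual advantage function is unavailable. \citet{aya}, henceforth AYA, introduce an advantage function of three consecutive observations. With it they obtain a monotonic improvement guarantee for a generalized TRPO (their Thm.~4.1), which we regard as their main theorem, and two convergence guarantees (their Thms.~3.4 and~3.5). We know of no other proofs of these statements. Later improvement guarantees concern different surrogates \citep{trm,dppo} or updates of one time step at a time \citep{za}.

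\textbf{In this work}, we prove all three theorems by working with random variables on whole trajectories. No result of AYA is used. Beyond basic integration theory, we quote only Pinsker's inequality, which AYA also use.

\paragraph{Approach, earlier ideas, and scope.}~

\textit{Whole trajectories}:
Let $S$ be the discounted sum of the advantages of the actions actually taken. Let $G$ be the same sum with each action averaged under the new policy. The true improvement is the mean of $S$ under the new policy, and the surrogate improvement is the mean of $G$ under the current one. Their difference is a bias, which AYA call the advantage gap, plus the change in the mean of $G$.

\textit{What is borrowed}:
The plan of telescoping and then changing measure is that of \citet{kl} and \citet{trpo}. AYA follow it too, and the separation of the advantage gap is theirs. Telescoping along a single trajectory is the mechanism of potential-based shaping \citep{ng} and of the return decompositions of \citet{ps24,ps26}, the second of which treats POMDPs through full histories. \citet{cpo} allow an arbitrary potential in a trust region bound, and \citet{spi} bound the error by the span of the advantage. We claim no new technique. The simplification lies in how much of the original derivation can be left out.

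\textit{The constants}:
AYA call their constants spans, and their proof applies them to advantages averaged under the new policy. We adopt this meaning, under which their inequalities hold with the stated coefficients. Their displayed definitions instead use absolute values and the current policy. Each of these two choices makes the theorem false (Subsection~\ref{sub:constants}).

\medskip
\textbf{Summary of Contributions.}

$(i)$ We derive both parts of the improvement guarantee, in two-sided form, from one identity and one estimate. No dominating measure is needed. The proof also justifies the passage from trajectories to their prefixes, which is incomplete in the original.

$(ii)$ We prove the distribution mismatch theorem by a single change of measure for one nonnegative random variable. This replaces a truncated policy kernel and a separate density ratio at each time step.

$(iii)$ We show that the convergence theorem for the surrogate is an equality which follows from linearity. Its concavity assumption and the calculus of representative actions are unnecessary.

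\section{Preliminaries}

An episodic POMDP has standard Borel spaces of latent states, observations, and actions, and a discount factor $\gamma\in[0,1]$. Under a Markovian policy $\pi_\theta$, $\theta\in\Theta$, we draw $x_1\sim P_1$ and then
\[
y_h\sim O(\cdot|x_h),\quad a_h\sim\pi_\theta(\cdot|y_h),\quad
r_h\sim R(\cdot|y_h,a_h),\quad x_{h+1}\sim T(\cdot|x_h,a_h).
\]
States and observations record the time step, and $\wb R(y,a)$ is the mean reward.\footnote{AYA also mention rewards that depend on the latent state. Their proof uses the observation-based model stated here.} After an almost surely finite number $|\tau|$ of steps, the process enters a terminal state, which emits a reserved terminal observation.

We write $\tau$ for the trajectory, and $\PP_\theta$, $\E_\theta$ for its law and expectation. The prefix $\tau_{1..h}$ consists of $(x_k,y_k,a_k,r_k)_{k\le h}$, and is all of $\tau$ when $h>|\tau|$. Its law is $\PP^h_\theta$. Every term indexed by $h>|\tau|$ is zero, so the expected return is
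\[
\eta(\theta)=\E_\theta\sum_{h\ge1}\gamma^{h-1}r_h
=\E_\theta\sum_{h\ge1}\gamma^{h-1}\wb R(y_h,a_h).
\]
We keep the standing regularity conventions of AYA. The expected discounted sums of rewards and advantages below converge absolutely. In Thms.~\ref{thm:sur} and~\ref{thm:dom}, the maximizers named exist, and derivatives in the parameter pass under the integral sign.

For probability measures $\mu,\nu$, let $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. Pinsker's inequality states that $\TV(\mu,\nu)\le\sqrt{\KL(\mu,\nu)/2}$, where $\KL$ is the Kullback--Leibler divergence \citep[Lem.~2.5]{tsy}. The span of a function $Z$ is $\spn(Z)=\sup Z-\inf Z$. For bounded measurable $Z$,
\begin{equation}\label{eq:span}
\Big|\int Z\,d\mu-\int Z\,d\nu\Big|
=\Big|\int_{\inf Z}^{\sup Z}\big(\mu(Z>t)-\nu(Z>t)\big)\,dt\Big|
\le\spn(Z)\,\TV(\mu,\nu).
\end{equation}

\section{Policy Gradient}

Throughout, $\pi_\theta$ is the current policy and $\pi_{\theta'}$ is a new one. Values and advantages always refer to $\pi_\theta$.

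\subsection{Advantage Function and Surrogate Objective}

AYA condition the remaining return $\sum_{k\ge h}\gamma^{k-h}r_k$ in two ways. Its mean under $\PP_\theta$ given $(y_h,a_{h-1},y_{h-1})$ is $V_h:=V(y_h,a_{h-1},y_{h-1})$, with $V_1:=V(y_1)$. Its mean given $(y_{h+1},a_h,y_h)$ is $Q(y_{h+1},a_h,y_h)$. Since $r_h$ is independent of $y_{h+1}$ given $(y_h,a_h)$,
\[
Q(y',a,y)=\wb R(y,a)+\gamma V(y',a,y).
\]
We fix a version of $V$ that vanishes when its first argument is terminal, and use the version of $Q$ given by this formula. In an MDP, as in AYA, we take $V$ to be the usual value of the current state.

\begin{definition}[Advantage and surrogate]
For $h\le|\tau|$, the advantage $Q-V$ of an action $a$, and its average under the new policy, are
\[
A_h(a):=\wb R(y_h,a)+\gamma V(y_{h+1},a,y_h)-V_h,\qquad
B_h:=\int A_h(a)\,\pi_{\theta'}(da|y_h).
\]
Their discounted sums and the surrogate objective are
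\[
S:=\sum_{h\ge1}\gamma^{h-1}A_h(a_h),\qquad
G:=\sum_{h\ge1}\gamma^{h-1}B_h,\qquad
L_\theta(\theta'):=\eta(\theta)+\E_\theta G.
\]
\end{definition}

Here $L_\theta(\theta')$ is the surrogate $L_{\pi_\theta}(\pi_{\theta'})$ of AYA. In particular, $y_{h+1}$ is held fixed while the action is averaged.

\begin{lemma}\label{lem:path}
Along every trajectory, $S=\sum_{h\ge1}\gamma^{h-1}\wb R(y_h,a_h)-V(y_1)$. Hence $\E_{\theta'}S=\eta(\theta')-\eta(\theta)$ for every $\theta'\in\Theta$.
\end{lemma}

The proof is in Subsection~\ref{pf:path}. The second assertion is Lem.~3.1 of AYA.

\subsection{Gradient Dominance for the Surrogate}

Let $\theta^\star$ maximize $L_\theta$. The optimizing operator of AYA gives the largest available gain in the surrogate, $\mathcal TA_{\pi_\theta}=L_\theta(\theta^\star)-L_\theta(\theta)$.

\begin{theorem}[Convergence on the surrogate]\label{thm:sur}
Suppose that a direction $\varpi$ satisfies
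$\partial_\alpha\pi_{\theta+\alpha\varpi}(\cdot|y)|_{\alpha=0}=\pi_{\theta^\star}(\cdot|y)-\pi_\theta(\cdot|y)$ for every $y$. Then
\[
\mathcal TA_{\pi_\theta}=\partial_\alpha L_\theta(\theta+\alpha\varpi)\big|_{\alpha=0}.
\]
\end{theorem}

The proof is in Subsection~\ref{pf:sur}. Thm.~3.4 of AYA gives ``$\le$'' under this hypothesis together with a concavity assumption.

\subsection{Convergence under Distribution Mismatch}

Let $\theta^*$ maximize $\eta$. Suppose that the mismatch coefficient $C:=\|d\PP_{\theta^*}/d\PP_\theta\|_\infty$ is finite, so that $\PP_{\theta^*}\le C\,\PP_\theta$. For $\vartheta\in\Theta$, put
\[
g_h^\vartheta:=\E_\vartheta\big[A_h(a_h)\,\big|\,\tau_{1..h-1},x_h\big].
\]
We use the version obtained by integrating out $y_h,a_h,x_{h+1},y_{h+1}$ against the kernels $O,\pi_\vartheta,T,O$. It is a function of $(x_h,a_{h-1},y_{h-1})$. Let $\theta^+$ maximize $\E_{\theta^*}\sum_h\gamma^{h-1}g_h^\vartheta$ over $\vartheta$. AYA discard the terms in which $g_h^{\theta^+}$ is negative, so their quantity $\Delta\eta^+(\theta^+,\theta)$ is
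\[
\Delta:=\E_\theta W-\E_\theta S,\qquad\text{where}\quad
W:=\sum_{h\ge1}\gamma^{h-1}\max\{g_h^{\theta^+},0\}.
\]

\begin{definition}[Bellman policy error]
With $v:=\nabla_{\theta'}L_\theta(\theta')|_{\theta'=\theta}$, let $\epsilon^+_\theta:=\min_\omega|\Delta-\omega^\top v|$, and let $\omega^+$ attain the minimum.
\end{definition}

\begin{theorem}[Gradient dominance with mismatch]\label{thm:dom}
\[
\eta(\theta^*)-\eta(\theta)\le C\Delta=C\epsilon^+_\theta+C\,{\omega^+}^\top v.
\]
\end{theorem}

The proof is in Subsection~\ref{pf:dom}. The bound between the outer terms is Thm.~3.5 of AYA.

\section{Trust Region Policy Optimization}

\subsection{The Improvement Guarantee}

In our notation, the advantage gap and the discounted divergence of AYA are
\[
\wb\epsilon:=\sup_{\theta,\theta'\in\Theta}\big|\E_{\theta'}(S-G)\big|,\qquad
\D_\gamma(\theta,\theta'):=\Big(\sum_{h\ge1}\gamma^{h-1}
\sqrt{\tfrac12\KL(\PP^h_{\theta'},\PP^h_\theta)}\Big)^2.
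\]
Let the finite constants $\epsilon$ and $\epsilon'$ bound the spans over trajectories:
\begin{equation}\label{eq:const}
\epsilon\ge\spn(G),\qquad \epsilon'\ge\spn(B_h)\quad\text{for all }h.
\end{equation}
These bounds are needed only for the pair $(\theta,\theta')$ at hand, and each part of the theorem uses only its own constant.

\begin{theorem}[Monotonic improvement guarantee]\label{thm:main}
For all $\theta,\theta'\in\Theta$,
\begin{align*}
1)\quad |\eta(\theta')-L_\theta(\theta')|
&\le\wb\epsilon+\epsilon\,\TV(\PP_{\theta'},\PP_\theta)
\le\wb\epsilon+\epsilon\sqrt{\tfrac12\KL(\PP_{\theta'},\PP_\theta)},\\
2)\quad |\eta(\theta')-L_\theta(\theta')|
&\le\wb\epsilon+\epsilon'\sum_{h\ge1}\gamma^{h-1}\TV(\PP^h_{\theta'},\PP^h_\theta)
\le\wb\epsilon+\epsilon'\sqrt{\D_\gamma(\theta,\theta')}.
\end{align*}
In an MDP, $\wb\epsilon=0$.
\end{theorem}

The proof is in Subsection~\ref{pf:main}. The resulting lower bounds on $\eta(\theta')$ include all those in Thm.~4.1 of AYA.

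For part 2), the original proof first bounds each term by the distance between the laws of whole trajectories, and then replaces it by the distance between the laws of prefixes. The second distance can be strictly smaller, and $B_h$ is not a function of $\tau_{1..h}$, since it involves $y_{h+1}$. Integrating out $y_{h+1}$ before comparing the laws settles both points.

\begin{remark}
The proof of 1) and 2) uses only that $B_h$ is a function of $(\tau_{1..h},y_{h+1})$. It therefore applies with $g_h^{\theta'}$ in place of $B_h$, which redraws the next observation along with the action, as the TRPO surrogate does. Then $\E_{\theta'}G=\E_{\theta'}S$. So for that surrogate and its spans, both bounds hold in every POMDP with no advantage gap.
\end{remark}

\subsection{Spans vs.\ Absolute Values}\label{sub:constants}

The formulas that AYA display for $\epsilon$ and $\epsilon'$ differ from Eq.~\ref{eq:const} in two ways.

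First, they bound absolute values. A span is at most twice the largest absolute value, so if $|G|\le\epsilon$ and $|B_h|\le\epsilon'$, then Thm.~\ref{thm:main} holds with $2\epsilon$ and $2\epsilon'$. This recovers the estimate by the $L^1$ distance $2\,\TV$ that the original argument gives. The factor $2$ cannot then be dropped from either KL bound.

Second, the displayed formulas average the action under $\pi_\theta$, whereas the original proof bounds averages under $\pi_{\theta'}$. With $\pi_\theta$, the theorem fails whatever numerical factor is inserted, even if the constants are uniform over $\Theta$.

Subsection~\ref{pf:examples} gives an example for each point. The first also shows that the total variation bound in part 1) can hold with equality.

\section{Conclusion}

We proved the improvement and convergence guarantees of AYA directly on the space of trajectories. The advantage sum telescopes along each trajectory. Comparing two laws in total variation then gives the improvement guarantee, and comparing them by a bounded ratio gives gradient dominance. The convergence theorem for the surrogate needs only linearity in the policy.

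\appendix
\section{Appendix}

\subsection{Proof of Lem.~\ref{lem:path}}\label{pf:path}

We have $\gamma^{h-1}A_h(a_h)=\gamma^{h-1}\wb R(y_h,a_h)+\gamma^hV_{h+1}-\gamma^{h-1}V_h$. Summing over $h\le|\tau|$ and using $V_{|\tau|+1}=0$ gives the identity. The law of $y_1$ does not depend on the policy, so $\E_{\theta'}V(y_1)=\E_\theta V(y_1)=\eta(\theta)$. \qed

\subsection{Proof of Thm.~\ref{thm:sur}}\label{pf:sur}

The new policy enters $G$ linearly, and $\PP_\theta$ does not depend on it. The derivative is therefore
\[
\E_\theta\sum_{h\ge1}\gamma^{h-1}\int A_h(a)\,(\pi_{\theta^\star}-\pi_\theta)(da|y_h),
\]
which is $L_\theta(\theta^\star)-L_\theta(\theta)$. \qed

\subsection{Proof of Thm.~\ref{thm:dom}}\label{pf:dom}

By Lem.~\ref{lem:path}, $\E_\theta S=0$, so $\Delta=\E_\theta W\ge0$. The same lemma, the tower property, the choice of $\theta^+$, and $W\ge0$ give
\[
\eta(\theta^*)-\eta(\theta)
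=\E_{\theta^*}\sum_h\gamma^{h-1}g_h^{\theta^*}
\le\E_{\theta^*}\sum_h\gamma^{h-1}g_h^{\theta^+}
\le\E_{\theta^*}W\le C\,\E_\theta W=C\Delta.
\]
If $v\ne0$, then $\epsilon_\theta^+=0$ and ${\omega^+}^\top v=\Delta$. If $v=0$, then $\epsilon_\theta^+=\Delta$. In both cases $\Delta=\epsilon_\theta^++{\omega^+}^\top v$. \qed

\subsection{Proof of Thm.~\ref{thm:main}}\label{pf:main}

By Lem.~\ref{lem:path}, $\eta(\theta')-L_\theta(\theta')=\E_{\theta'}S-\E_\theta G$. Since $\E_{\theta'}S$ is within $\wb\epsilon$ of $\E_{\theta'}G$,
\[
|\eta(\theta')-L_\theta(\theta')|\le\wb\epsilon+|\E_{\theta'}G-\E_\theta G|.
\]
For 1), apply Eq.~\ref{eq:span} to $G$.

For 2), integrate $y_{h+1}$ out of $B_h$ using $T$ and $O$. These kernels do not involve the policy. The result is thus a single function of $\tau_{1..h}$, of span at most $\epsilon'$, with the same mean as $B_h$ under each policy. By Eq.~\ref{eq:span},
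\[
|\E_{\theta'}B_h-\E_\theta B_h|\le\epsilon'\,\TV(\PP^h_{\theta'},\PP^h_\theta).
\]
Multiply by $\gamma^{h-1}$ and sum. In both parts, Pinsker's inequality gives the second bound.

In an MDP, $V(y_{h+1},a,y_h)$ does not depend on $a$. Then $A_h(a_h)-B_h=\wb R(y_h,a_h)-\int\wb R(y_h,a)\,\pi_{\theta'}(da|y_h)$, which has mean zero under $\PP_{\theta'}$. Hence $\wb\epsilon=0$. \qed

\subsection{Examples for Subsection~\ref{sub:constants}}\label{pf:examples}

The proofs above do not depend on these examples. In both, $\gamma=t=1/10$, $\Theta=[-t,t]$, and actions lie in $\{-1,1\}$. The policy $\pi_\theta$ draws a uniform action at step $2$, and an action of mean $\theta$ at every other step, whatever it observes.

\paragraph{Absolute values in place of spans.}
Take a two-step MDP with a fixed initial state, $y_2=x_2=a_1$, $r_1=0$, and $r_2=y_2$. Then $V_1=\eta(\theta)=\gamma\theta$ and $V_2=y_2$, so
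\[
G=B_1=\gamma(y_2-\theta),\qquad B_2=0,\qquad
L_\theta(\theta')=\gamma\theta,\qquad\wb\epsilon=0.
\]
For $\theta=0$ and $\theta'=-t$ we get $L_\theta(\theta')-\eta(\theta')=\gamma t$. As $\spn(G)=2\gamma$ and $\TV(\PP_{\theta'},\PP_\theta)=t/2$, the first inequality of Thm.~\ref{thm:main} is an equality.

For this pair, the KL divergence of the trajectories, and of each prefix, is
\[
\tfrac{1+t}{2}\log(1+t)+\tfrac{1-t}{2}\log(1-t)\le t^2,
\]
by $\log(1+u)\le u$. For all parameters, $|G|$ and $|B_h|$ are at most $\gamma(1+t)$. If this number were used for $\epsilon$ and $\epsilon'$, both KL penalties would be at most
\[
\frac{1+t}{\sqrt2\,(1-\gamma)}\,\gamma t<0.87\,\gamma t,
\]
and both KL lower bounds on $\eta(\theta')$ would fail.

\paragraph{The current policy in place of the new one.}
Take a three-step POMDP whose latent state stores $a_1$. The observations $y_1,y_2$ reveal only the time, and $y_3=a_1$. The only nonzero reward is $r_3=-y_3a_3$. Then $V_1=\eta(\theta)=-\gamma^2\theta^2$, $V_2=-\gamma\theta a_1$, and $V_3=-\theta y_3$. With $d=\theta'-\theta$,
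\[
B_1=-\gamma^2\theta d,\qquad B_2=0,\qquad B_3=-y_3d,\qquad
G=-\gamma^2(\theta+y_3)\,d.
\]
Thus $\E_{\theta'}G=\eta(\theta')-\eta(\theta)=\E_{\theta'}S$ for every pair, and $\wb\epsilon=0$. Averaging under the current policy amounts to setting $d=0$. Every $B_h$ then vanishes, for every $\theta$, which would allow $\epsilon=\epsilon'=0$. All the divergences are finite, so the bounds would assert $\eta(\theta')\ge L_\theta(\theta')$. But $\eta(\theta')-L_\theta(\theta')=-\gamma^2d^2<0$ whenever $\theta'\ne\theta$.

\end{document}
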